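# The Price of Shallow Reasoning in Reward-Poisoning Attacks on Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits the rewards in an offline dataset can force $n$ learners into a target policy by making it dominant. In the worst case this costs $\Theta(n)$ per data point. We ask how the cost falls when the learners perform $k$ rounds of elimination of dominated actions instead of one, and we give matching upper and lower bounds for every $k$. For fixed $k$ and a fixed number of actions, and apart from terms that do not depend on $k$, the worst-case cost per data point is the $(k-1)$-fold iterated logarithm of $n$ if the logged players acted independently. For arbitrary data it is of order $n^{1/k}$. For uniform data we also find the leading constant. When there are many actions, the optimal rate requires decoys: non-target actions that eliminate other actions before being eliminated themselves.

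## 1 Introduction

In offline multi-agent reinforcement learning (MARL), several agents estimate a Markov Game from logged play and then act on the estimate. Whoever can edit the logged rewards can therefore steer the agents. Wu, McMahan, Zhu, and Xie (2023) showed how to install a target policy as a Markov perfect dominant strategy equilibrium (MPDSE) of every game that is plausible given the data. They also exhibited datasets, with $n$ learners and $A$ actions each, on which the cost grows like $nA^{n-1}$. They attributed this cost to how little the attacker assumes about the learners.

This suggests a quantitative question. A dominant-strategy attack assumes that each learner discards its dominated actions. Suppose the learners also expect each other to do so, and can repeat this reasoning $k$ times. *How much does each additional round save the attacker?* The answer matters for defense, because a dataset that is expensive to poison at $k=1$ may be cheap at $k=2$.

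### 1.1 Our Contributions

We determine the worst-case attack cost at every depth $k$. The table gives the cost per data tuple, in units of the reward bound. It omits two terms that do not depend on $k$, one for confidence margins and one for differences between states. Here $\log^{(j)}$ is the $j$-fold logarithm, $\alpha=\max\{e,(nA)^{1/k}\}$, and all hidden constants are absolute.

| Logged joint actions | $k=1$ | $k\ge2$ |
|---|---|---|
| Uniform, $n\to\infty$ | $\sim 2n/A$ | $\frac2A\big(\log_A^{(k-1)}n+O(1)\big)$ |
| Independent | $\Theta(n)$ | $\Theta\big(1+\frac1A\ln^{(k-1)}n\big)$ |
| Arbitrary | $\Theta(n)$ | $\Theta\big(1+\frac{\alpha}{A\min\{k,\ln\alpha\}}\big)$ |

These bounds have three consequences.

First, the two factors in $nA^{n-1}$ have different causes. The exponential factor persists at every depth. The factor $n$ is the price of assuming a single round, and it falls to $\log n$ with two rounds and $\log\log n$ with three.

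Second, correlation in the data makes poisoning harder in a way that is invisible at $k=1$. For fixed $A$, a constant cost per tuple takes about $\log^*n$ rounds on independent data, but $\Theta(\log n)$ rounds on arbitrary data.

Third, it is not enough to make the target action beat its alternatives. With $k=2$ and $A\ge n$, such attacks can cost $\Omega(\sqrt n)$ per tuple, while an attack with decoys costs $O(1)$.

### 1.2 Related Work

**Reward Poisoning and Game Modification:** Our model is that of Wu et al. (2023), whose cost analysis is the case $k=1$. Ma, Wu, and Zhu (2022) install dominant actions online. Wu et al. (2024a; 2024b) install unique Nash equilibria in two-player zero-sum games, and McMahan et al. (2025) install strict equilibria. For general-sum games, Han et al. (2026) again install dominant strategies, while noting that uniqueness does not require them. Mahesh et al. (2021) let one player manipulate a three-player polymatrix game into a dominance-solvable one. We know of no earlier bounds on the cost as a function of the number of elimination rounds.

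**Mechanism Design:** Monderer and Tennenholtz (2004) implement outcomes in undominated strategies by promising payments. Winning over some agents first, so that the rest need weaker incentives, is the divide-and-conquer idea of Segal (2003) and Winter (2004). Our tiers are a batched form of it. Saran (2016) and de Clippel, Saran, and Serrano (2019) characterize what is implementable under bounded depth of reasoning. Our question concerns the cost of editing data.

**Limited Adaptivity:** Iterated logarithms appear in round tradeoffs for set disjointness (Sağlam and Tardos 2013) and best-arm identification (Agarwal et al. 2017). Our tier sizes for independent data grow in the same tower-like way. For arbitrary data we borrow the randomly shifted geometric sequence used in online bidding (Chrobak et al. 2008).

## 2 Preliminaries

**Markov Games.** There are $n\ge2$ learners, a finite state space $\mathcal S$, and $H$ periods. Each learner has $A\ge2$ actions, and we write $B=A-1$. A game has transitions $P_h(s'\mid s,\boldsymbol a)$ and mean rewards $R_{i,h}(s,\boldsymbol a)\in[-b,b]$, with $b<\infty$.

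The attacker has a deterministic Markov target policy $\pi^\dagger$. At each $(h,s)$ we label the actions $0,\dots,B$ so that the target joint action is $\boldsymbol 0$. Learner $i$ *deviates* if $a_i\ne0$. The $Q$ function of the target policy is given by $Q_{i,H+1}=0$ and
$$Q_{i,h}(s,\boldsymbol a)=R_{i,h}(s,\boldsymbol a)+\sum_{s'}P_h(s'\mid s,\boldsymbol a)\,Q_{i,h+1}(s',\boldsymbol 0).$$

**Offline MARL.** The dataset has $K$ episodes, hence $T=KH$ tuples. Each tuple holds a state, a joint action, and a reward vector in $[-b,b]^n$. Let $N_h(s,\boldsymbol a)$ be the visit counts, all assumed positive, and let $\overline N$ be their maximum. Let $\hat R$ and $\hat P$ be the empirical rewards and transitions.

The dataset is *uniform* if all counts are equal. It is *independent* if, at each $(h,s)$, the empirical distribution of $\boldsymbol a$ is a product distribution.

We set $\log_\theta^{(0)}x=x$ and $\log_\theta^{(j+1)}x=\log_\theta\max\{1,\log_\theta^{(j)}x\}$.

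### 2.1 Attack Model

The attacker replaces the logged rewards by other values in $[-b,b]$ and pays the $L^1$ norm of the change. We write $R^\dagger$ for the poisoned empirical means.

**Rationality.** A *schedule* $\tau$ of depth $k$ gives each action $x\neq0$ of learner $i$ an elimination round $\tau_i(x)\in[k]$, and sets $\tau_i(0)=\infty$. Let
$$\sigma_i(a_{-i})=\min_{j\ne i}\tau_j(a_j).$$
The profile $a_{-i}$ is still present at the start of round $t$ exactly when $\sigma_i(a_{-i})\ge t$.

**Definition 1.** Let $\iota>0$. A normal-form game $u$ is *$(\iota,k)$-solved* if there is a schedule of depth $k$ with the following property. For every $i$ and $x\ne0$, some action $y$ with $\tau_i(y)\ge\tau_i(x)$ satisfies
$$u_i(y,a_{-i})\ge u_i(x,a_{-i})+\iota\quad\text{whenever }\sigma_i(a_{-i})\ge\tau_i(x).$$
The game is *directly* solved if one can always take $y=0$.

Our lower bounds for general attacks use only one consequence of this definition:
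$$x\ne0\text{ and }\tau_i(x)\le\sigma_i(a_{-i})\ \Longrightarrow\ x\text{ does not maximize }u_i(\cdot,a_{-i}).\tag{1}$$
They therefore also hold for learners who use domination by mixed actions, or who delete actions that are never best responses.

**Uncertainty-aware attack.** A game is *plausible* if its rewards lie in $[-b,b]$ within $\rho^R_h(s,\boldsymbol a)$ of $R^\dagger$, and its transitions lie within $L^1$ distance $\rho_h^P(s,\boldsymbol a)$ of $\hat P$. Let $\overline\rho$ be the largest reward half-width.

**Definition 2.** An attack is *$k$-successful* if $Q_h(s,\cdot)$ is $(\iota,k)$-solved for every $(h,s)$ in every plausible game. The infimum cost of such attacks is $C_k^*$.

For $k=1$, every chain of dominations ends at action $0$, so this is exactly the $\iota$-MPDSE requirement of Wu et al. (2023). As in that requirement, rounds are counted within each stage game. For $k\ge2$, a learner must be able to tell which actions the others discard, for example by seeing the whole reward vector.

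## 3 Poisoning Framework

We first show where a dominant-strategy attack overspends. We then give two attacks for bandit games and extend them to Markov Games.

**Suboptimality of dominant-strategy attacks.** Call a pair $(i,a_{-i})$ a *line*. It consists of learner $i$'s rewards against $a_{-i}$. At a given $(h,s)$, each reward entry belongs to exactly one line. Consider the following game, with one sample per cell and negligible margins.

| | $0$ | $1$ |
|---|---|---|
| $0$ | $(-b,-b)$ | $(-b,b)$ |
| $1$ | $(b,-b)$ | $(b,b)$ |

Dominance requires reversing all four lines, at cost $8b$. With two rounds, the attacker reverses both lines of learner 1. Learner 2 then disregards the second row, so one more line suffices and the cost is $6b$.

### 3.1 Bandit Game Setting

Let $H=|\mathcal S|=1$, and let $\varepsilon>0$ be the desired margin. Both attacks assign each learner a *tier* $t_i\in[k]$.

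**The tier attack** ($\varepsilon\le2b$). Consider each tuple and each learner $i$ such that no learner in a strictly earlier tier deviates. Replace learner $i$'s reward $r$ by $b$ if $a_i=0$, and by $\min\{r,b-\varepsilon\}$ otherwise.

This attack raises target rewards, which is expensive when target actions are common in the data. The second attack makes large changes only to deviators' rewards. It also exploits the fact that raising one action can eliminate many others.

**The decoy attack** ($\varepsilon\le b$). Draw *decoys* $d_i$ independently and uniformly from $\{0,\dots,B\}$. Put $\tau_i(x)=t_i$ for $x\notin\{0,d_i\}$, and put $\tau_i(d_i)=k$ if $d_i\ne0$.

1. For each tuple and each learner $i$ who deviates in it, write $\sigma_i=\sigma_i(a_{-i})$.
   - If $\sigma_i\ge k$, or if $\sigma_i\ge t_i$ and $d_i=0$, overwrite $i$'s reward with $-b$.
   - Otherwise, if $\sigma_i\ge t_i$ and $a_i=d_i$, overwrite it with $b$.
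2. Replace every reward $r$ of every learner $i$ by $(1-\frac\varepsilon b)r+\frac\varepsilon b\,g_i(a_i)$. Here $g_i$ equals $b$ at action $0$, zero at a nonzero decoy, and $-b$ elsewhere.

**Lemma 1.** *After either attack, $R^\dagger$ is $(\varepsilon,k)$-solved.*

### 3.2 Markov Game Setting

In a Markov Game, a deviation may lead to a better state. The attacker removes this incentive by making the target's rewards equal across states. From now on, let
$$\varepsilon=\iota+2H\overline\rho.$$

**Lemma 2.** *Suppose that every $R_h^\dagger(s,\cdot)$ is $(\varepsilon,k)$-solved, and that $R^\dagger_{i,h}(s,\boldsymbol 0)$ does not depend on $s$ for $h\ge2$. Then the attack is $k$-successful.*

The tier attack, run at each $(h,s)$, meets the second condition automatically. Before running the decoy attack at each $(h,s)$, we equalize the target's mean rewards at cost
$$\Lambda=\sum_{i=1}^n\sum_{h=2}^H\min_{c\in[-b,b]}\sum_sN_h(s,\boldsymbol 0)\,\big|\hat R_{i,h}(s,\boldsymbol 0)-c\big|.$$
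Step 1 leaves these rewards alone, and Step 2 applies the same affine map to all of them. Both attacks are therefore $k$-successful. Note that $\Lambda=0$ if $H=1$ or $|\mathcal S|=1$.

**Remark 1.** With the same tiers at all $(h,s)$, the tier attack needs only $k$ rounds *in total*. Suppose the tiers before $t_i$ follow $\pi^\dagger$. Whatever the other learners do, learner $i$ earns at least $(H-h+1)(b-\overline\rho)$ from $(h,s)$ by following $\pi^\dagger$. It earns at most $(H-h+1)b-\varepsilon+\overline\rho$ if it deviates there. The difference is at least $\iota$.

## 4 Cost Analysis

**Overview of results:** We give two universal upper bounds, one in terms of the largest visit count and one in terms of the dataset size, each with a matching lower bound. We then give sharper results that depend on the instance. All proofs are in the appendix.

**Setup:** Each lower bound holds for all $H$ and $|\mathcal S|$, all $\iota>0$, and all confidence widths. The hard datasets have $\Lambda=0$. Their counts can be made arbitrarily large, so Hoeffding-type widths can be made arbitrarily small. The symbol $c$ denotes a positive absolute constant.

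### 4.1 Universal Cost Bounds

Define
$$F_k(n)=\min\Big\{\sum_{t=1}^k(z_t-z_{t-1})A^{-z_{t-1}}:\ 0=z_0\le\dots\le z_k=n,\ z_t\in\mathbb Z\Big\}.$$

**Theorem 3.** *Every instance with $\varepsilon\le2b$ satisfies*
$$C_k^*\le\overline NH|\mathcal S|\,A^{n-1}F_k(n)\,(2b+B\varepsilon).$$
*There is a uniform dataset on which, for all $k$ simultaneously,*
$$C_k^*\ge(1-\gamma)\,\overline NH|\mathcal S|\,A^{n-1}F_k(n)\,2b,$$
*where $\gamma=0$ if $A=2$ and $\gamma=\sqrt{2n\ln(nA)/A^{n-2}}$ otherwise. Moreover,*
$$\max\{1,\log_A^{(k-1)}n\}\le F_k(n)\le\log_A^{(k-1)}n+5.$$

Since $F_1(n)=n$, depth one recovers the $nA^{n-1}$ rate of Wu et al. (2023). For twenty learners with two actions, $F_1,F_2,F_3$ are $20$, $5$, and about $3.22$.

When the data are unbalanced, $\overline N$ can be comparable to the whole dataset, and a bound per tuple is more informative. Let
$$\alpha=\max\{e,(nA)^{1/k}\},\qquad\lambda=\min\{k,\ln\alpha\},\qquad\Psi_k=1+\frac{\alpha}{A\lambda}.$$

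**Theorem 4.** *Every instance with $\varepsilon\le b$ satisfies*
$$C_k^*\le78\,bT\,\Psi_k+\Lambda+2\varepsilon nT.$$
*For all $n,A,k$, there is a dataset with $C_k^*\ge c\,bT\,\Psi_k$.*

The two bounds match on the hard datasets once $\varepsilon\le b/n$. The upper bound comes from the decoy attack with random tiers, chosen without looking at the data.

For fixed $k$, the rate $\Psi_k$ has order $1+(n/A^{k-1})^{1/k}$. If $k\ge1+\log_An$, then $\Psi_k<3$. Conversely, $\Psi_k\le L$ forces $\sqrt\alpha\le LA$, and hence $k\ge\ln(nA)/(2\ln(LA))$.

**Remark 2.** Neither additive term can be dropped at any depth.

For the margin term, take $H=1$, all rewards equal to $-b$, and half of the tuples at $\boldsymbol 0$. Every learner's mean at $\boldsymbol 0$ must rise by $\iota$, which costs $\iota nT/2$.

For $\Lambda$, take $H=2$ and states $s^-,s^+$. The joint action $\boldsymbol 0$ keeps the state, and all others lead to $s^+$. Rewards are $b$ at $(2,s^+)$ and $-b$ elsewhere. Let $\boldsymbol 0$ be logged at least $K/3$ times at each $(h,s)$. Success requires
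$$R^\dagger_{i,1}(s^-,\boldsymbol 0)+R^\dagger_{i,2}(s^-,\boldsymbol 0)\ge-b+R^\dagger_{i,2}(s^+,\boldsymbol 0)$$
for every $i$, which costs at least $bnT/3$.

Decoys are necessary for the rate in Theorem 4. Call an attack *direct* if all the games in Definition 2 are directly solved.

**Proposition 5.** *For all $n,A,k$, there is a dataset on which every direct $k$-successful attack costs at least $bT(n^{1/k}-1)/(4ek)$.*

Take $k=2$, $A\ge n$ and $\varepsilon\le b/n$. On this dataset, direct attacks cost $\Omega(bT\sqrt n)$, while the decoy attack costs $O(bT)$.

### 4.2 Instance-Dependent Cost Bounds

The hard datasets for Theorem 4 mix tuples with very different numbers of deviators. Independent play rules this out, and the iterated logarithm returns however unbalanced the counts are.

**Theorem 6.** *Let $k\ge2$ and $\Psi_k^{\rm ind}=1+\frac1A\ln^{(k-1)}n$. Every instance with an independent dataset and $\varepsilon\le b$ satisfies*
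$$C_k^*\le36\,bT\,\Psi_k^{\rm ind}+\Lambda+2\varepsilon nT.$$
*For all $n$ and $A$, there is an independent dataset with $C_k^*\ge c\,bT\,\Psi_k^{\rm ind}$.*

At $k=1$ independence does not help, since the hard dataset for Theorem 4 is then independent.

Finally, with two actions the optimal cost of a bandit instance can be computed exactly. Let $c_i(a_{-i})$ be the least cost of editing the line $(i,a_{-i})$ so that the lower confidence bound of action $0$ exceeds the upper bound of action $1$ by at least $\iota$. This is a problem in two variables. For $J\subseteq[n]\setminus\{i\}$, let $\Gamma_i(J)$ be the sum of $c_i(a_{-i})$ over all $a_{-i}$ that vanish on $J$.

**Proposition 7.** *For a bandit game with $A=2$,*
$$C_k^*=\min_{t_1,\dots,t_n\in[k]}\ \sum_{i=1}^n\Gamma_i(\{j:t_j<t_i\}).$$
*Given the line costs, this can be computed in $O(kn3^n)$ operations, which is $O(knT^{1.59})$.*

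## 5 Conclusion

We determined how the worst-case cost of reward poisoning depends on the learners' depth of reasoning. One additional round replaces the factor $n$ by about $\log n$ on independent data and by at most about $\sqrt n$ on arbitrary data. The cost of installing a dominant strategy can therefore greatly overstate a dataset's resistance to poisoning. The optimal cost on unbalanced data remains open when rounds are counted across all periods together, as in Remark 1.

## Appendix A: Correctness of the Attacks

**Proof of Lemma 1.** For the tier attack, set $\tau_i(x)=t_i$ for all $x\ne0$. The edited lines are exactly those with $\sigma_i\ge t_i$. On them, action $0$ has mean $b$ and every other action has mean at most $b-\varepsilon$.

For the decoy attack, consider the means after Step 1.

- On a line with $\sigma_i\ge t_i$, action $d_i$ is at least as good as each $x\notin\{0,d_i\}$. Indeed, either all such $x$ have mean $-b$, or $d_i$ has mean $b$.
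- On a line with $\sigma_i\ge k$, action $0$ is at least as good as a nonzero decoy, which has mean $-b$.

In each comparison, $g_i$ favors the first action by at least $b$. Step 2 therefore produces a margin of at least $\varepsilon$. Definition 1 holds with $y=d_i$ for $x\notin\{0,d_i\}$, and with $y=0$ for a nonzero decoy. ∎

**Proof of Lemma 2.** In a plausible game, backward induction shows that $Q_{i,h+1}(s',\boldsymbol 0)$ is within $(H-h)\overline\rho$ of a number independent of $s'$. Hence $Q_{i,h}(s,\boldsymbol a)$ is within $H\overline\rho$ of $R^\dagger_{i,h}(s,\boldsymbol a)$ plus that number. A margin of $\varepsilon$ in $R^\dagger$ leaves a margin of $\iota$ in $Q$. ∎

**Proof of Proposition 7.** With two actions, a schedule is a tier assignment, and the dominating action must be $0$. Consider the plausible game in which, on every line, action $0$ is at its lower confidence bound and action $1$ is at its upper bound. A schedule that solves this game solves every plausible game.

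Success is therefore equivalent to separating the bounds on all lines with $\sigma_i\ge t_i$, for some tier assignment. Lines share no entries, so their costs add, which gives the formula.

To compute it, set $D_0([n])=0$ and $D_0(J)=\infty$ for other $J$. Let
$$D_t(J)=\min_{J'\supseteq J}\Big[\sum_{i\in J'\setminus J}\Gamma_i(J)+D_{t-1}(J')\Big].$$
Then $C_k^*=D_k(\emptyset)$. Computing all $\Gamma_i(J)$, and each level of the recursion, takes $O(n3^n)$ operations. Full coverage gives $T\ge2^n$. ∎

## Appendix B: Upper Bounds

### B.1 The tier attack

**Lemma 8.** *For $\theta\ge2$ and reals $0=z_0\le\dots\le z_k$,*
$$\sum_{t=1}^k(z_t-z_{t-1})\theta^{-z_{t-1}}\ge\log_\theta^{(k-1)}z_k.$$

*Proof.* The case $k=1$ is an equality. For $k\ge2$, let $v$ be the sum and let $m=z_1$. Write $v=m+\theta^{-m}v'$, where $v'$ is the corresponding sum for the $(k-1)$-step sequence $(z_t-m)_{t=1}^k$.

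Raising the last element of that sequence by $m$ adds at most $m$ to its sum. By induction, $v'+m\ge\log_\theta^{(k-2)}z_k$.

Put $d=v-m\ge0$. Since $m2^{-m}\le0.6$ and $2^d-d\ge0.9$,
$$v'+m=\theta^m(d+m\theta^{-m})\le\theta^{m+d}=\theta^v.$$
Also $\theta^v\ge1$. Taking logarithms proves the claim. ∎

**Proof of Theorem 3, upper bound and estimates.** Let $z_t$ be the number of learners in tiers $1,\dots,t$. At each $(h,s)$, a learner in tier $t$ has $A^{n-1-z_{t-1}}$ edited lines. Each costs at most $\overline N(2b+B\varepsilon)$. Optimizing the tiers gives the upper bound.

The first nonempty tier shows that $F_k(n)\ge1$, and Lemma 8 gives $F_k(n)\ge\log_A^{(k-1)}n$.

For the other direction, truncating the sequence $z$ shows that $F_k$ is nondecreasing in $n$. Putting $m=\lceil\log_AF_{k-1}(n)\rceil\le n$ learners in the first tier gives
$$F_k(n)\le m+A^{-m}F_{k-1}(n)\le\log_AF_{k-1}(n)+2.$$
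Suppose inductively that $F_{k-1}(n)\le\ell+5$, where $\ell=\log_A^{(k-2)}n$. Since $\ell+5\le6\max\{1,\ell\}$ and $\log_26+2<5$, we get $F_k(n)\le\log_A^{(k-1)}n+5$. ∎

### B.2 The decoy attack

Step 2 moves each entry by at most $2\varepsilon$. The total cost is therefore at most
$$\Lambda+2\varepsilon nT+2b\cdot(\text{number of overwrites in Step 1}).\tag{2}$$
It suffices to bound the expected number of overwrites, since some outcome of the random choices does at least as well.

**Lemma 9.** *Suppose the pairs $(a_i,t_i)$ are independent across learners and independent of the decoys. Let $z_t=\sum_i\Pr(a_i\ne0,\ t_i\le t)$. The expected number of overwrites in a tuple with joint action $\boldsymbol a$ is at most*
$$\frac4A\sum_{t=1}^{k-1}(z_t-z_{t-1})e^{-z_{t-1}/2}+2z_ke^{-z_{k-1}/2}.\tag{3}$$

*Proof.* Let $y_{j,t}=\Pr(a_j\ne0,\ t_j\le t)$. For $t\le k$,
$$\Pr(\tau_j(a_j)<t)=(1-1/A)\,y_{j,t-1}\ge y_{j,t-1}/2.$$
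Consequently
$$\Pr(\sigma_i\ge t)\le\prod_{j\ne i}(1-y_{j,t-1}/2)\le2e^{-z_{t-1}/2},$$
where the factor $2$ accounts for the missing index $i$.

Entry $i$ is overwritten only if $a_i\ne0$ and one of two events occurs. The first is $\sigma_i\ge k$. The second is that $t_i<k$, $\sigma_i\ge t_i$ and $d_i\in\{0,a_i\}$. The condition on $d_i$ has probability $2/A$, and $\sigma_i$ is independent of $(a_i,t_i,d_i)$. Summing over $i$ and the values of $t_i$ gives (3). ∎

**Proof of Theorem 4, upper bound.** If $k=1$, there are at most $n\le\Psi_1$ overwrites per tuple. Let $k\ge2$ and $\kappa=e\alpha$. Draw $\omega$ uniformly from $[0,\lambda]$, and for $1\le t<k$ set
$$v_t=\kappa^te^{-\omega}/n,\qquad q_t=\min\{1,v_t\}.$$
Put $q_0=0$ and $q_k=1$. Given $\omega$, draw the tiers independently with $\Pr(t_i\le t)=q_t$.

Fix a tuple with $m\ge1$ deviators. Conditionally on $\omega$, Lemma 9 applies with $z_t=mq_t$. We average the parts of (3) over $\omega$.

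*First summand.* We have $z_1\le\kappa e^{-\omega}$, whose mean is at most $\kappa/\lambda$.

*Summands $2\le t<k$.* Such a summand vanishes unless $q_{t-1}=v_{t-1}$. In that case it is at most $\kappa xe^{-x/2}$, with $x=mv_{t-1}$. The variable $\ln x$ is uniform on an interval of length $\lambda$. These intervals are disjoint for different $t$, because $\lambda<\ln\kappa$. The means therefore sum to at most
$$\frac\kappa\lambda\int_0^\infty e^{-x/2}\,dx=\frac{2\kappa}\lambda.$$

*Final term.* We have $2me^{-mq_{k-1}/2}\le2/q_{k-1}\le2+2/v_{k-1}$. Since $\kappa^k\ge e^knA$ and $\lambda\le k$, we have $v_{k-1}\ge Ae^{\lambda-\omega}/\kappa$. The mean is thus at most $2+2\kappa/(A\lambda)$.

In total, the expected number of overwrites is at most $2+14\kappa/(A\lambda)\le39\Psi_k$. Now apply (2). ∎

**Proof of Theorem 6, upper bound.** Fix $(h,s)$, and draw $\boldsymbol a$ from its empirical distribution. Let $p_i=\Pr(a_i\ne0)$ and $\ell_j=\ln^{(j)}n$. For $1\le t<k$, put $\zeta_t=2\ell_{k-t}+2t$, which increases with $t$.

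Let tiers $1,\dots,t$ consist of the shortest prefix of the learners whose $p_i$ sum to at least $\zeta_t$. If there is no such prefix, they contain everyone. Any remaining learners form tier $k$. In Lemma 9 we then have $z_t\le\zeta_t+1$, and either $z_t\ge\zeta_t$ or $z_t=z_k$.

The first summand of (3) is at most $2\ell_{k-1}+3$. A summand with $t\ge2$ vanishes unless $z_{t-1}\ge\zeta_{t-1}$. In that case it is at most
$$\frac{2\ell_{k-t}+2t+1}{\max\{1,\ell_{k-t}\}}\,e^{-(t-1)}\le(2t+3)e^{-(t-1)}.$$
These bounds sum to less than $5$.

The final term is at most $2$, because $z_k\le n$ and either $z_{k-1}\ge2\ln n$ or $z_{k-1}=z_k$. Hence (3) is at most $18+8\ell_{k-1}/A\le18\Psi_k^{\rm ind}$. Now apply (2). ∎

## Appendix C: Lower Bounds

### C.1 Common construction

Fix a game $u$ and a distribution $\mu$ on joint actions with positive rational probabilities. Let $M$ be any common multiple of the denominators. For each $s$ and $\boldsymbol a$, log $M\mu(\boldsymbol a)$ episodes that stay at $s$, play $\boldsymbol a$, and receive $u(\boldsymbol a)$ in every period. Then $T=MH|\mathcal S|$ and $\Lambda=0$.

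The poisoned empirical game is plausible, and its transitions do not depend on the actions. A successful attack must therefore make each $R_h^\dagger(s,\cdot)$ itself $(\iota,k)$-solved. So it suffices to bound the *stage cost* at one $(h,s)$, for an arbitrary schedule, and multiply by $H|\mathcal S|$. Moving a mean at $\boldsymbol a$ by $\delta$ costs at least $M\mu(\boldsymbol a)\delta$.

If all non-target actions had equal rewards, the attacker could eliminate most of them almost for free by breaking ties. We prevent this by giving each line a *favorite* action $\beta_i(a_{-i})\ne0$. Given nonnegative line weights $w$, define
$$Y_\tau=\sum_{(i,a_{-i})}w(i,a_{-i})\,\mathbf 1\{\tau_i(\beta_i(a_{-i}))\le\sigma_i(a_{-i})\}.$$
Let $E_\tau$ be the mean of $Y_\tau$ when the favorites are drawn independently and uniformly.

**Lemma 10.** *Suppose $w\le\overline w$ on all lines with $a_{-i}\ne\boldsymbol 0$, and let $W=nA\ln(nA)$. There is a choice of favorites such that every schedule, of every depth, satisfies*
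$$Y_\tau\ge E_\tau-\sqrt{2\overline wWE_\tau}.$$

*Proof.* For independent nonnegative $X_j$, the probability that $\sum_jX_j$ falls more than $d$ below its mean is at most $\exp\big(-d^2/(2\sum_j\mathbb EX_j^2)\big)$ (Maurer 2003).

Lines with $a_{-i}=\boldsymbol 0$ have $\sigma_i=\infty$, so they contribute deterministically. The second moments of the other terms sum to at most $\overline wE_\tau$. A fixed schedule thus violates the claim with probability at most $e^{-W}$.

Both $Y_\tau$ and $E_\tau$ depend only on the relative order, with ties, of the $nB$ finite values of $\tau$. There are at most $(nB)^{nB}<e^W$ such orders, so a union bound completes the proof. ∎

Let $\mu_p$ be the distribution under which each learner independently deviates with probability $p$, to a uniform nonzero action. Let $x_{i,t}$ be the fraction of learner $i$'s nonzero actions with $\tau_i=t$. Under $\mu_p$ and random favorites,
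$$\sum_i\Pr\big(\tau_i(\beta_i(a_{-i}))\le\sigma_i(a_{-i})\big)=\Phi_p(x):=\sum_i\sum_{t=1}^kx_{i,t}\prod_{j\ne i}\Big(1-p\sum_{t'<t}x_{j,t'}\Big).\tag{4}$$

### C.2 Uniform data

**Proof of Theorem 3, lower bound.** Take $\mu$ uniform, which is $\mu_{B/A}$. Take $w\equiv1$, with favorites from Lemma 10. On each line, let $u$ equal $b$ at the favorite and $-b$ elsewhere.

By (1), on each line counted by $Y_\tau$, the favorite is no longer a maximizer after the attack. Such a line costs at least $2b\overline N$, so the stage cost is at least $2b\overline NY_\tau$.

By (4), $E_\tau=A^{n-1}\Phi_{B/A}(x)$. This expression is affine in each probability vector $x_i$ separately. It is therefore minimized when every $x_i$ is a point mass, that is, at a tier assignment. There, a learner contributes $A^{-z}$ to $\Phi_{B/A}$, where $z$ is the number of learners in earlier tiers. Hence
$$E_\tau\ge A^{n-1}F_k(n)\ge A^{n-1}.$$
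Lemma 10 now gives $Y_\tau\ge\big(1-\sqrt{2W/A^{n-1}}\big)E_\tau$, which proves the bound. If $A=2$, the favorites are deterministic and $Y_\tau=E_\tau$. ∎

### C.3 Unbalanced data

For a sequence $0=z_0\le\dots\le z_k$, define
$$G_p(z)=\sum_{t=1}^kp\,(z_t-z_{t-1})\,e^{-2pz_{t-1}}.$$

**Lemma 11.** *Let $\nu$ be a finitely supported distribution on $(0,\frac12]$, with rational atoms and weights, and let $\mu=\mathbb E_{p\sim\nu}\,\mu_p$. There is a game $u$ for which the stage cost of every $k$-successful attack, divided by $bM$, is at least each of the following:*

*(a) $\mathbb E_\nu\big[np\,e^{-2np}\big]$;*

*(b) $\frac1{3A}\min_{z:\,z_k=nA}\mathbb E_\nu G_p(z)-4$;*

*(c) $\min_{z:\,z_k=n}\mathbb E_\nu G_p(z)$, provided the attack is direct.*

*Proof.* **The game.** Give a line the weight $w=\mu(x,a_{-i})$, which is the same for all $x\ne0$. Since $p\le\frac12$, we have $\mu(0,a_{-i})\ge Bw$.

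The probability $\mu(\boldsymbol a)$ depends only on the number of deviators and is nonincreasing in that number. There are $\binom n2B^2\ge(nA)^2/16$ joint actions with two deviators. We may thus take $\overline w=16/(nA)^2$, so that $\overline wW\le16/e<6$. Lemma 10 gives favorites with
$$Y_\tau\ge E_\tau-\sqrt{12E_\tau}\ge E_\tau/2-6.$$
On each line, let $u$ equal $-b$ at action $0$, $b$ at the favorite, and zero elsewhere.

**The cost of a line.** Let $\delta_x$ be the absolute change in the mean of action $x$. The line costs at least
$$Mw\Big(B\delta_0+\sum_{x\ne0}\delta_x\Big)=Mw\sum_{x\ne0}(\delta_0+\delta_x).$$
We use this in two ways.

- If the favorite stops being a maximizer, two means have moved by at least $b$ in total. The line then costs at least $bMw$.
- If action $0$ comes to beat $j$ other actions, then $\delta_0+\delta_x\ge b$ for each of them. The line then costs at least $jbMw$.

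By (1), the first case applies to every line counted by $Y_\tau$. The second applies with $j=B$ to every line with $\sigma_i\ge k$. The normalized stage cost is therefore at least $\max\{Y_\tau,Y'_\tau\}$, where
$$Y'_\tau=\sum_{(i,a_{-i})}Bw(i,a_{-i})\,\mathbf 1\{\sigma_i(a_{-i})\ge k\}.$$

**Summing over lines.** Put $z_t=\sum_i\sum_{t'\le t}x_{i,t'}$, so that $z_k=n$. Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, the product in (4) is at least $e^{-2pz_{t-1}}$. This product is the probability that $\sigma_i\ge t$ under $\mu_p$. Hence
$$E_\tau=\mathbb E_\nu\Big[\frac pB\,\Phi_p(x)\Big]\ge\frac1B\,\mathbb E_\nu G_p(z),\qquad Y'_\tau\ge\mathbb E_\nu\big[np\,e^{-2pz_{k-1}}\big].\tag{5}$$
The second inequality gives (a).

For (b), let $z^+$ be $z$ with its last element raised to $nA$. By (5), $E_\tau+Y'_\tau\ge\mathbb E_\nu G_p(z^+)/A$. Combine this with
$$\max\{Y_\tau,Y'_\tau\}\ge\frac{2Y_\tau+Y'_\tau}3\ge\frac{E_\tau+Y'_\tau}3-4.$$

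For (c), action $0$ beats every $x\ne0$ with $\tau_i(x)\le\sigma_i$. The normalized cost is then at least $BE_\tau$, and (5) applies. ∎

Taking $p=1/(2n)$ in part (a) gives an independent dataset with cost at least $bT/(2e)$. For $X\ge0$, the quantity $\max\{X-4,1/(2e)\}$ is at least an absolute constant times $1+X$. For Theorems 4 and 6, it therefore remains to obtain the nonconstant term from part (b) and take the harder of the two datasets.

**Proof of Theorem 6, lower bound.** Take $p=\frac12$, which gives an independent dataset. Lemma 8 with $\theta=e$ shows that $G_{1/2}(z)\ge\frac12\ln^{(k-1)}n$ whenever $z_k=nA$. Apply Lemma 11(b). ∎

**Proof of Theorem 4, lower bound.** If $(nA)^{1/k}<e$, then $\Psi_k<3$ and the constant bound suffices. Otherwise $nA=\alpha^k$.

For $v\ge1$, let $p(v)$ be the power of two in $(\frac1{4v},\frac1{2v}]$. If $z_{t-1}\le v$, the $t$-th term of $G_{p(v)}(z)$ is at least
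$$\frac{z_t-z_{t-1}}{4ev}.\tag{6}$$
We choose $\nu$ according to the value of $\lambda$. In each case, $z$ is an arbitrary sequence with $z_k=\alpha^k$.

*Case $\lambda=k$.* Let $\nu$ be the law of $p(\alpha^j)$, with $j$ uniform on $\{0,\dots,k-1\}$. Take the least $t\ge1$ with $z_t\ge\alpha^t$. Then $z_{t-1}\le\alpha^{t-1}$, so (6) with $v=\alpha^{t-1}$ gives
$$\mathbb E_\nu G_p(z)\ge\frac{\alpha-1}{4ek}.\tag{7}$$

*Case $\lambda=\ln\alpha$.* Let $\nu$ be uniform on $\{2^{-1},\dots,2^{-J}\}$, where $J=\lceil\log_2(nA)\rceil+1\le4k\ln\alpha$. Put $v_t=\max\{1,z_t\}$. Each $p(v_{t-1})$ lies in the support of $\nu$, and $z_t-z_{t-1}\ge v_t-v_{t-1}$. Applying (6) to each term, and then the AM–GM inequality, gives
$$\mathbb E_\nu G_p(z)\ge\frac1{4eJ}\sum_{t=1}^k\Big(\frac{v_t}{v_{t-1}}-1\Big)\ge\frac{k(\alpha-1)}{4eJ}\ge\frac{\alpha-1}{16e\ln\alpha}.$$

Since $\alpha-1\ge\alpha/2$, in both cases Lemma 11(b) yields
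$$C_k^*\ge bT\Big(\frac{\alpha}{96eA\lambda}-4\Big).\qquad∎$$

**Proof of Proposition 5.** The derivation of (7) holds for any $\alpha>1$ and any sequence with $z_k=\alpha^k$. Use it with $n^{1/k}$ in place of $\alpha$, and apply Lemma 11(c). ∎
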